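# Condensation and replica symmetry breaking with logarithmically many patterns in the diluted perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random patterns it takes to break the replica symmetry of a spherical perceptron whose $N$ couplings feel a finite $L_p$ dilution field $h$, with $0<p\le1$. For zero-temperature memorization of $M=o(N)$ Gaussian patterns we determine the limiting overlap distribution. Up to an explicit field $h_0$ the overlap vanishes. Above $h_0$ there is a sharp threshold $a_c$: if $M\sim a\log N$ with $a>a_c$, replica symmetry is broken in exactly one step, with Poisson–Dirichlet weights. For $M\gg\log N$ the overlap concentrates again. The field $h_0$ is also the point where Gardner's stability line meets the axis $M/N=0$. For $p<2/3$, $h>h_0$ and $N^p/\log N\ll M\ll N$ we compute the leading singular term of the entropy. For these $p$ and $h$, it follows that the replica symmetric entropy is wrong at every sufficiently small fixed $M/N$.

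## Introduction

A dilution field pushes the couplings of a perceptron towards zero, and so selects sparse students among those that fit the data. Its effect on the continuous perceptron was computed at the replica symmetric (RS) level in [2]. Lage-Castellanos, Quintero Angulo and Pagnani [1] applied Gardner's stability test [3] to that solution and found an instability above a critical field $h_c(\alpha)$, where $\alpha=M/N$. For $L_1$ at infinite field, see also [4].

The critical line of [1] increases with $\alpha$, so it reaches the axis $\alpha=0$ at a finite field. On that axis there is no disorder. What happens there, and how many patterns are really needed to break the symmetry of the replicas?

We consider the memorization problem of [1] at zero temperature. Let $G$ be the $M\times N$ matrix whose rows are the patterns multiplied by their random labels. Its entries are independent standard Gaussians, and its columns are $g_1,\dots,g_N$. Fix $0<p\le1$ and $h>0$. On the sphere $|J|^2=N$, let $\pi$ be the probability measure with density proportional to
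$$e^{-h\|J\|_p^p},\qquad \|J\|_p^p=\sum_i|J_i|^p .$$
The Gibbs measure $\langle\cdot\rangle$ is $\pi$ conditioned on $GJ\ge0$, and $Z=\pi(GJ\ge0)$. The overlap of two replicas is $R=J^1\cdot J^2/N$.

The answer depends on the field
$$h_0=\big(\Gamma(3/p)/\Gamma(1/p)\big)^{p/2}.$$
For $h\le h_0$, no $M=o(N)$ produces a nonzero overlap. For $h>h_0$, a constant times $\log N$ patterns suffice, and we compute the constant. Above $h_0$, and with few patterns, a single coupling carries a finite fraction of the norm. The patterns then turn the choice of this coupling into a random energy model.

The rigorous theory of perceptrons has mostly been developed at fixed $\alpha>0$. It covers the undiluted spherical model [5], variational formulas for Ising and uniform spherical couplings [6,7], and bounds for log-concave priors [8]. These results do not treat the measure $\pi$, and the threshold found here is invisible on their scale.

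Condensation without disorder is well known. It is the one-big-jump principle of Nagaev [9], proved on the intersection of a simplex and a sphere by Chatterjee [10]; see also [11]. The freezing of the random energy model is also classical [12], including for random products [13]. Our contribution is to show that these mechanisms govern the diluted perceptron, and to follow the condensate up to small fixed $\alpha$. In that last step, the greedy lower bound and the upper bound by increasing tilts adapt ideas from the continuous random energy model [14,15] and from Guerra's bound [16].

Section I describes the model without patterns. Section II gives the logarithmic threshold, and section III the entropy when the condensate is shared by many couplings. In section IV we return to the phase diagram of [1], and section V concludes. The longer proofs are in the appendices.

## I. The diluted perceptron without patterns

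We write $\mathbb P,\mathbb E$ for the disorder, and "whp" for "with probability tending to one". Convergence *in Gibbs probability* refers to $\mathbb E\langle\cdot\rangle$. The variable $z$ is a standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The function $\psi=\varphi/\Phi$ is convex, with $0<\psi(t)\le1+|t|$ and $-1<\psi'<0$ [17]. Constants $c,C$ depend only on $p$, $h$ and parameters declared fixed. The number of nonzero coordinates of $v$ is $\|v\|_0$.

Let $X\in\mathbb R^N$ have independent coordinates with density $f(t)\propto e^{-h|t|^p}$, and write $\mathsf P,\mathsf E$ for its law and expectation. The variance of $f$ is $s=(h_0/h)^{2/p}$. For $h>h_0$ put
$$m=1-s,\qquad \theta=\sqrt{m/s}.$$

Let $\mathcal S=\{N\le|X|^2\le N+1\}$. Radial projection from $\mathcal S$ to the sphere changes $\|X\|_p^p$ by at most $1$. Hence, for every cone $A$,
$$e^{-h}\,\mathsf P(A\mid\mathcal S)\le\pi(A)\le e^{h}\,\mathsf P(A\mid\mathcal S).\tag{1}$$
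Statements in Gibbs probability may therefore be proved either on the sphere or on the shell. We put $\mathcal Z=\mathsf P(\mathcal S,\,GX\ge0)$.

When $h>h_0$, typical coordinates supply only the fraction $s$ of the squared norm. The rest goes to one coupling. Set
$$\ell=N^{2/3},\qquad t_N=(\log N)^{4/p},\qquad \varepsilon_N=\exp(-N^{0.32p}).$$
For each of the $2N$ *states* $\omega=(i,\pm)$, let $B_\omega$ be the set of $J$ on the sphere such that
$$\pm J_i>0,\qquad|J_i^2-mN|\le3\ell,\qquad\sum_{j\ne i}J_j^2\,\mathbf 1\{J_j^2>t_N\}\le\ell .$$

**Lemma 1.** *Let $h>h_0$ and let $N$ be large. Then $\mathsf P(\mathcal S)\ge e^{-CN^{p/2}}$. Outside an event of $\pi^{\otimes2}$-probability at most $\varepsilon_N$, two replicas lie in sets $B_{(i,\pm)}$ and $B_{(i',\pm)}$, and $|\sum_{j\ne i,i'}J^1_jJ^2_j|\le3\ell$.*

The proof is in Appendix A. Outside the exceptional event, $R$ is close to $m$ for equal states, to $-m$ for opposite states, and to $0$ otherwise. By symmetry, $\pi(B_\omega)=(1+O(\varepsilon_N))/2N$. So the measure is already fragmented before any pattern arrives, but into pieces too light for two replicas to meet.

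## II. The logarithmic threshold

For $h>h_0$ and $x>0$ define
$$\kappa(x)=\log\mathbb E\,\Phi(\theta z)^x,\qquad I(x)=x\kappa'(x)-\kappa(x),\qquad a_c=1/I(1).$$
The function $I$ increases from $0$ to $\infty$.

**Theorem 1.** *Let $0<p\le1$ and $1\le M=o(N)$.*

*(a) If $h\le h_0$, then $R\to0$ in Gibbs probability.*

*(b) If $h>h_0$ and $M/\log N\to a\in[0,\infty]$, then the law of $R$ under $\mathbb E\langle\cdot\rangle$ converges to*
$$x\,\delta_0+(1-x)\,\delta_m,\qquad x=\begin{cases}1,&a\le a_c,\\ I^{-1}(1/a),&a_c<a<\infty,\\ 0,&a=\infty.\end{cases}$$
*For $a_c<a<\infty$, the ranked Gibbs weights of the sets $B_\omega$ converge in law to the Poisson–Dirichlet distribution $PD(x,0)$.*

The number $I(1)=\mathbb E[2\Phi(\theta z)\log 2\Phi(\theta z)]$ is the mutual information between one input coordinate and the output of a student condensed on it. Thus the symmetry breaks when the labels carry $\log N$ nats about the position of the condensate. For the $L_1$ norm, $h_0=\sqrt2$. At $h=2$ one has $\theta=1$, and the threshold is $M=\log N/(\log2-\frac12)$.

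We now prove (b) for finite $a$. Part (a) and the case $a=\infty$ are proved in Appendix B.

### A. Reduction to a random energy model

Assume $h>h_0$ and $M\le N^{0.3p}$. For $\omega=(i,\pm)$ put
$$Z_\omega=\pi(B_\omega,\ GJ\ge0),\qquad W_\omega=\prod_{\mu=1}^M\Phi(\pm\theta G_{\mu i}).$$
Condition on $g_i$, and suppose that $\max_\mu|G_{\mu i}|\le\log N$. Whp this holds for all $i$. It implies $W_\omega\ge e^{-CM\log^2N}$.

For $J\in B_\omega$,
$$\mathbb P(GJ\ge0\mid g_i)=\prod_\mu\Phi\Big(\frac{G_{\mu i}J_i}{\sqrt{N-J_i^2}}\Big)=W_\omega\big(1+O(MN^{-1/3}\log^2N)\big).$$

Now take a non-exceptional pair in $B_\omega$. The fields produced by the other $N-1$ coordinates have correlation $\rho=O(N^{-1/3})$. The $\rho$-derivative of the bivariate normal distribution function is the bivariate density. For arguments $|t|,|t'|\le C\log N$, that density is at most $C\varphi(t)\varphi(t')\le C\log^2N\,\Phi(t)\Phi(t')$. So the pair satisfies all constraints with probability $W_\omega^2(1+O(MN^{-1/3}\log^2N))$. Exceptional pairs are negligible, since $N^2\varepsilon_N/W_\omega^2$ decays faster than any power of $N$. The first two moments give
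$$\mathbb E\big[\,|2NZ_\omega-W_\omega|\ \big|\ g_i\big]\le N^{-0.01}W_\omega .$$

Choose $w_*$ so that $\sum_\omega\mathbb E\min(1,W_\omega/w_*)=\log N$. By Chebyshev's inequality, $\sum_\omega W_\omega\ge w_*$ whp. By Markov's inequality, whp
$$\sum_\omega\frac{|2NZ_\omega-W_\omega|}{\max(W_\omega,w_*)}\le N^{-0.005}.$$
Every denominator is at most $\sum_\omega W_\omega$, and $Z-\sum_\omega Z_\omega\le\varepsilon_N$. Therefore, whp,
$$Z\ge e^{-CM\log^2N},\qquad \sum_\omega\Big|\frac{Z_\omega}{Z}-\frac{W_\omega}{\sum_{\omega'}W_{\omega'}}\Big|=o(1).\tag{2}$$
Since $\varepsilon_N=o(Z^2)$, the exceptional event of Lemma 1 is also negligible under the Gibbs measure.

### B. The freezing transition

If $a=0$, then $\sum_\omega W_\omega=N^{1-o(1)}$ whp by Chebyshev's inequality, while $W_\omega\le1$. All weights vanish, and $R\to0$.

Let $0<a<\infty$ and $x_*=I^{-1}(1/a)$. The Bahadur–Rao estimate, in Petrov's uniform form [18], gives
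$$\mathbb P\big(\log W_\omega>M\kappa'(x)\big)\sim\frac{e^{-MI(x)}}{x\sqrt{2\pi M\kappa''(x)}},$$
uniformly for $x$ in compact subsets of $(0,\infty)$. Hence there are $x_N\to x_*$ and $c_N=M\kappa'(x_N)$ such that, for every real $t$,
$$2N\,\mathbb P(\log W_\omega>c_N+t)\to e^{-x_*t}.$$

Different columns are independent. The variables $W_{(i,+)}$ and $W_{(i,-)}$ are monotone in opposite directions. By Harris's inequality, both exceed $e^{c_N+t}$ with probability $O(N^{-2})$. So the points $e^{-c_N}W_\omega$ converge to a Poisson process of intensity $x_*w^{-1-x_*}dw$, and no two leading states are opposite.

If $x_*\ge1$, the sum of the limiting points is infinite. The largest normalized weight then tends to zero, and $R\to0$.

If $x_*<1$, tilting by $x_N$ and the Berry–Esseen bound give
$$2N\,\mathbb P(\log W_\omega-c_N\in[-t-1,-t])\le Ce^{x_Nt}\qquad(t\ge0).$$
The points below $e^{-K}$ thus have expected sum $O(e^{-(1-x_N)K})$. The normalized weights converge to $PD(x_*,0)$, whose expected sum of squares is $1-x_*$ [12]. With (2) and Lemma 1, this proves (b) for finite $a$. ∎

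### C. Generalization

Suppose the labels come from a random teacher with independent, identically distributed, symmetric and bounded components, not identically zero. Allow Gaussian label noise as in [1]. The $\chi^2$ divergence of the data from the memorization data is
$$\mathbb E\big(1+\tfrac2\pi\arcsin\rho\big)^M-1\le\mathbb E e^{M|\rho|}-1,$$
where $\rho$ is the correlation between the noisy fields of two independent teachers. By Hoeffding's inequality, $\sqrt N\rho$ is sub-Gaussian outside an event of probability $e^{-cN}$. The divergence therefore vanishes for $M=o(\sqrt N)$. In that range Theorem 1 also holds for generalization, with the same threshold.

## III. The entropy beyond the threshold

For $\log N\ll M\ll N$ the overlap concentrates at $m$, as in a random energy model at zero temperature. This does not restore the RS description. With more patterns the condensate splits, and it does so hierarchically.

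Let $h>h_0$. Define $\mathcal G(q)=\mathbb E\log\Phi(\sqrt{q/(1-q)}\,z)$ and, for $0\le q\le m$,
$$u(q,t)=\mathbb E\log\Phi\Big(\frac{t+\sqrt{m-q}\,z}{\sqrt s}\Big),\qquad D(q)=\mathbb E\big[\partial_tu(q,\sqrt q\,z)^2\big].$$
The Hermite expansion of $\log\Phi$ shows that $D$ is positive and strictly increasing. For $p<1$ put
$$\tau(q)=\Big(\frac{(2-p)h}{\sqrt{D(q)}}\Big)^{1/(1-p)},\qquad \mathcal P=(1-p)h\int_0^m\tau(q)^{p-2}\,dq .$$
Let $\Lambda>1$ solve $\Lambda^{2p-2}=4\alpha\log\Lambda$. As $\alpha\to0$,
$$\Lambda\sim\Big(\frac{2\alpha\log(1/\alpha)}{1-p}\Big)^{-1/(2-2p)}.$$

**Theorem 2.** *Let $0<p<2/3$, $h>h_0$ and $N^p/\log N\ll M\ll N$. Then, in probability,*
$$\frac1N\log Z=\alpha\,\mathcal G(m)+(\mathcal P+o(1))\,\Lambda^{p-2}.$$
*For every continuous $F$ on $[0,\infty]$, in Gibbs probability,*
$$\frac1N\sum_iJ_i^2\,F(|J_i|/\Lambda)\longrightarrow sF(0)+\int_0^mF(\tau(q))\,dq .$$

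The proof is in Appendix C. The condensed couplings have a continuum of sizes. Once the largest ones carry a fraction $q$ of the squared norm, the remaining inputs feel fields of variance $\alpha D(q)$. Those with extreme fields then receive couplings of size $\tau(q)\Lambda$. The condition $p<2/3$ makes $\Lambda^{p-2}$ larger than the $\alpha^2$ corrections by a power of $\alpha$.

## IV. Phase diagram

We recall the RS equations of [1,2] for zero-temperature memorization, with $\hat Q=\hat q-2\lambda>0$ in their notation and $0\le q<1$. Let $[\cdot]_y$ be the average under the density proportional to $f(J)e^{-\hat QJ^2/2+yJ}$, and let $\bar J(y)=[J]_y$. The equations are
$$\mathbb E[J^2]_{\sqrt{\hat q}z}=1,\qquad \mathbb E\bar J(\sqrt{\hat q}z)^2=q,\qquad \hat q=-2\alpha\,\mathcal G'(q)=\frac{\alpha}{1-q}\,\mathbb E\,\psi\Big(\sqrt{\tfrac q{1-q}}\,z\Big)^2.\tag{3}$$
The RS prediction for $N^{-1}\log\mathcal Z$ is
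$$\mathcal F_{RS}=\frac{\hat Q}2-\frac{\hat q(1-q)}2+\mathbb E\log\int f(J)\,e^{-\hat QJ^2/2+\sqrt{\hat q}zJ}dJ+\alpha\,\mathcal G(q).$$
For $h>h_0$ it is also the prediction for $N^{-1}\log Z$, by (1) and Lemma 1. Gardner's stability condition is $\gamma_1\gamma_2<1$, where
$$\gamma_1\gamma_2=\frac{\alpha}{(1-q)^2}\,\mathbb E\,\psi'\Big(\sqrt{\tfrac q{1-q}}\,z\Big)^2\ \mathbb E\,\bar J'(\sqrt{\hat q}z)^2 .$$

**Theorem 3.** *Fix $0<p\le1$ and $h\neq h_0$, and take any family of solutions of (3) with $\alpha\to0$.*

*(a) If $h<h_0$, then $q\to0$ and $\gamma_1\gamma_2\to0$. If $h>h_0$, then $q\to m$ and $\gamma_1\gamma_2\to\infty$.*

*(b) If $h>h_0$ and $p<2/3$, then*
$$\mathcal F_{RS}\ge\alpha\,\mathcal G(m)+(\mathcal P_{RS}-o(1))\Lambda^{p-2},\qquad \mathcal P_{RS}=(1-p)h\,m\,\tau(m)^{p-2}>\mathcal P.$$
*Consequently, for every sufficiently small fixed $\alpha>0$, $N^{-1}\log Z$ does not converge in probability to the value of $\mathcal F_{RS}$ at any solution of (3).*

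The proof is in Appendix D. Part (a) locates the foot of the critical lines of [1]:
$$h_c(0^+)=h_0 .$$
This equals $\sqrt2$ for $L_1$ and about $18.6$ for $p=0.1$. By Stirling's formula, $h_0\sim3\sqrt3/(ep)$ as $p\to0$. This accounts for the difficulty, noted in [1], of drawing a critical line for $L_0$.

Part (b) identifies the error in the RS solution. It uses the final variance $D(m)$ for the whole condensate, where the true entropy integrates over the smaller variances $D(q)$.

## V. Conclusions

The stability line of the diluted perceptron ends at a condensation transition that exists without any data. Above this point, replica symmetry breaks at an explicit logarithmic number of patterns, for every $0<p\le1$. For $p<2/3$ the leading singular term of the entropy is explicit, and it rules out the RS formula at small load for every $h>h_0$.

Some questions at fixed $\alpha$ remain open. We have not proved that the RS formula is exact below $h_0$, nor found the overlap distribution above it. For $2/3\le p\le1$, our only result at fixed small $\alpha$ is the stability statement of Theorem 3(a).

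## Appendix A: Details of the condensation estimates

**Proof of Lemma 1.** Put $\gamma=p/2\le1/2$ and $Y_j=X_j^2$. With probability at least $1/2$, $\sum_{j\ge2}Y_j=sN+O(\sqrt N)$. Placing $Y_1$ in the required unit interval gives
$$\mathsf P(\mathcal S)\ge N^{-C}e^{-h(mN)^\gamma}.$$

Let $i$ be the index of the largest $Y_j$, and put
$$d=\sum_{j\ne i}Y_j\mathbf 1\{Y_j\le t_N\}-sN,\qquad \Sigma=\sum_{j\ne i}Y_j^\gamma\mathbf 1\{Y_j>t_N\}.$$
On $\mathcal S$, concavity gives
$$Y_i^\gamma+\gamma\Sigma\ge\Big(Y_i+\sum_{j\ne i}Y_j\mathbf 1\{Y_j>t_N\}\Big)^\gamma\ge(mN)^\gamma-C|d|/\sqrt N .$$
Let $A=\{\Sigma\ge\ell^\gamma\text{ or }|d|\ge\ell\}$. Exponentiate the last inequality, sum over $i$, and use $\mathsf E[e^{hY_i^\gamma};Y_i\le N+1]\le CN$. We get
$$\mathsf P(\mathcal S\cap A)\le CN^2e^{-h(mN)^\gamma}\,\mathsf E\big[e^{h\gamma\Sigma+C|d|/\sqrt N};A\big],$$
where on the right $i$ is a fixed index.

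We have $\mathsf Ee^{3h\Sigma/4}\le2$. By this bound and Hoeffding's inequality,
$$\mathsf Ee^{6C|d|/\sqrt N}\le e^{C't_N^2},\qquad\mathsf P(A)\le2e^{-3h\ell^\gamma/4}+2e^{-\ell^2/(Nt_N^2)}.$$
Hölder's inequality with exponents $(3/2,6,6)$ gives $\mathsf P(A\mid\mathcal S)\le\exp(-N^{0.33p})$. Outside $A$, the projection of $X$ lies in some $B_\omega$, and (1) transfers the bound to $\pi$.

Finally, consider the sum $\sum_{j\ne i,i'}J_j^1J_j^2$. The indices where one of the two squares exceeds $t_N$ contribute at most $2\ell$. Given the moduli, the signs are independent and uniform. So the other indices contribute at most $\ell$, except with probability $2e^{-\ell^2/(2Nt_N^2)}$. ∎

The next two lemmas give lower bounds for all $M=o(N)$. Fix $K$ and $0<\eta<1/10$. Let $\alpha\to0$, $1\le y\le M$ and $0\le n\le y$, and put
$$\delta=\alpha^{-\eta}\big(\alpha+\sqrt{y/N}\big).$$

**Lemma 2.** *Fix $\lambda\ge0$. Let $b\in\mathbb R^{N-n}$ have independent coordinates with density proportional to $f(t)e^{-\lambda t^2}$ and variance $\sigma^2$. Let $G'$ be a standard Gaussian $M\times(N-n)$ matrix, and fix $\xi\in\mathbb R^M$ with $|\xi|\le K\sqrt M$. With probability at least $1-Ce^{-y}$,*
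$$\log\mathsf P\Big(\frac{G'b}{\sqrt N}+\xi\ge0,\ \Big|\frac{|b|^2}N-\sigma^2\Big|\le\delta\Big)\ge\sum_\mu\log\Phi(\xi_\mu/\sigma)-C(\delta M+1).$$

*Proof.* The function $t\mapsto e^{-ht^{p/2}-\lambda t}$ is completely monotone. Hence $b_i=\sqrt{V_i}\,\zeta_i$, where $\zeta$ is a standard Gaussian vector, independent of the i.i.d. variables $V_i$. These have mean $\sigma^2$ and all moments finite.

Put $B=\alpha^{-\eta/3}$ and $\bar V=N^{-1}\sum V_i$. The event
$$\mathcal V=\big\{\max V_i\le B,\ |\bar V-\sigma^2|\le C(\alpha+\sqrt{y/N})\big\}$$
has probability at least $\frac12e^{-2\alpha M}$, by the moment bounds and Chebyshev's inequality.

Fix $V\in\mathcal V$, viewed as a diagonal matrix, and write $G'VG'^{T}/N=\bar V(\mathrm{Id}+\Delta)$. Let $\nu$ be the standard Gaussian law on $\mathbb R^M$ conditioned on $w\ge-\xi/\sqrt{\bar V}$. Put $A=\int ww^Td\nu-\mathrm{Id}$. Both $\int|w|^2d\nu$ and the Frobenius norm of $A$ are at most $CM$. Bernstein's inequality, with a net for the first bound, gives
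$$\|\Delta\|\le CB\sqrt\alpha,\qquad|\mathrm{tr}(\Delta A)|\le CBM\sqrt{y/N},$$
with probability at least $1-Ce^{-y}$.

The log density ratio of $\mathcal N(0,\mathrm{Id}+\Delta)$ to $\mathcal N(0,\mathrm{Id})$ is at least $\frac12(w^T\Delta w-\mathrm{tr}\Delta)-\|\Delta\|^2|w|^2$. Jensen's inequality under $\nu$ therefore gives
$$\log\mathsf P(G'b/\sqrt N+\xi\ge0\mid V)\ge\sum_\mu\log\Phi(\xi_\mu/\sigma)-C\delta M.$$

This event depends only on $P\zeta$, where $P$ is a projection of rank $M$, and it has probability at least $e^{-CM}$. Conditionally on it, $|P\zeta|^2\le C'M$ with probability at least $0.9$, and $\zeta-P\zeta$ keeps its Gaussian law. Expand $|b|^2=\zeta^TV\zeta$ in these two components. Chebyshev's inequality gives
$$\big||b|^2-N\bar V\big|\le CB(M+\sqrt N)=o(\delta N)$$
with conditional probability at least $1/2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-y}$ these estimates hold on half of the mass of $\mathcal V$. ∎

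For $h>h_0$ define $U(v)=\sum_\mu\log\Phi\big((Gv)_\mu/\sqrt{sN}\big)$.

**Lemma 3.** *Let $h>h_0$. Let $v$ be supported on a set $S$ of $n\ge1$ sites, with $|v|^2=mN$. Fix the columns $G_S$, with $\|G_S\|\le K\sqrt M$. With probability at least $1-Ce^{-y}$ over the other columns,*
$$\log\mathcal Z\ge U(v)-h\|v\|_p^p-C\big(\delta M+\delta^pn^{1-p/2}N^{p/2}+n+\log N\big).$$

*Proof.* Let $v'$ range over the cap $\{v'\in\mathbb R^S:|v'|=|v|,\ |v'-v|\le\delta\sqrt N\}$, and put $\xi'=Gv'/\sqrt N$. Apply Lemma 2 with $\lambda=0$ to the vector with coordinates $\xi'_\mu-C_1\delta|\xi'_\mu|$, where $C_1$ is a large constant. With the stated probability, its conclusion holds on half of the cap. The resulting lower bound is $U(v)-C(\delta M+1)$.

Take $b$ in the event of Lemma 2. The $t>0$ with $(tv',b)\in\mathcal S$ form an interval of length at least $c/N$ inside $[1-C_1\delta,1+C_1\delta]$. All these configurations satisfy the constraints. Since $\delta\sqrt N\ge\sqrt n$, polar integration over $tv'$ contributes a volume at least $c^n/N$. Finally,
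$$\|tv'\|_p^p\le\|v\|_p^p+n^{1-p/2}|tv'-v|^p,\qquad |tv'-v|\le C\delta\sqrt N. \qquad ∎$$

Taking $n=1$ and $y=M\to\infty$, we obtain whp
$$\mathcal Z\ge e^{-C(M+N^{p/2})}.\tag{4}$$

## Appendix B: The remaining cases of Theorem 1

**The case $h\le h_0$.** Choose $\lambda\ge0$ so that $\sigma^2=1$ in Lemma 2, and let $\mathsf P_\lambda$ be the corresponding product measure. Take $n=0$, $y=M$ and $\xi=0$. Let $\mathcal S_\delta=\{||X|^2/N-1|\le\delta\}$. As in (1), $\pi(A)=e^{O(\delta N)}\mathsf P_\lambda(A\mid\mathcal S_\delta)$ for cones $A$, and $\mathsf P_\lambda(\mathcal S_\delta)\to1$. Lemma 2 gives $Z\ge e^{-o(N)}$ whp. If $M$ does not diverge, we first add patterns, which only decreases $Z$.

Fix $\epsilon>0$, and truncate the coordinates at a large fixed level. By Hoeffding's inequality, except with probability $e^{-cN}$, two truncated replicas have squared norms at least $(1-\epsilon)N$ and scalar product at most $\epsilon N$ in modulus. On $\mathcal S_\delta$ this forces $|R|\le C\sqrt\epsilon$. Dividing by $Z^2$ proves (a).

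**The case $h>h_0$, $a=\infty$.** We work on the shell. We first construct a decomposition $X=v+b$ into disjointly supported parts, not depending on $G$, such that $\|v\|_0\le n$ and $n\log(eN/n)=o(M)$. It satisfies, in Gibbs probability with $M$ or $M-1$ patterns,
$$|v|^2/N\to m,\qquad|b|^2/N\to s,\qquad b^1\cdot b^2/N\to0,\qquad v^1\cdot b^2/N\to0.\tag{5}$$

If $M\le N^{0.3p}$, let $v$ be the largest coordinate, and use Lemma 1 and (2).

Otherwise put
$$H=M+N^{p/2},\qquad T=(N/H)^{0.45},\qquad n=\lceil HT^{-p}\log T\rceil.$$
Let $v$ contain the coordinates of modulus above $T$, or let $v=0$ if there are more than $n$ of them. The latter event has $\mathsf P$-probability at most $e^{-cH\log T}$. By Bernstein's inequality, deviations of order $N$ in $|b|^2$ or $b^1\cdot b^2$ have probability at most $e^{-cN/T^2}$, and $N/T^2\gg H$. By (4), all these events are negligible. Also $|v^1\cdot b^2|\le T\sqrt{n(N+1)}=o(N)$.

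The requirement on $n$ is clear if $M\ge N^{p/2}$. For smaller $M$ it follows from $n\le N^{0.275p+o(1)}$.

We now use a cavity identity in the spirit of [19]. Let $g$ be the last row of $G$, and put $Y=g\cdot v/\sqrt N$. By exchangeability of the rows and a union bound over supports,
$$|\mathbb E\langle Y\rangle|\le C\sqrt{n\log(eN/n)/M}\to0,\qquad\mathbb E\langle Y^2\rangle\le C.$$
Let $\langle\cdot\rangle'$ be the Gibbs measure without $g$. Put $\chi=\mathbf 1\{g\cdot X\ge0\}$ and $\bar\chi=\Phi(Y/\sqrt s)$. Then $\langle Y\rangle=\langle Y\chi\rangle'/\langle\chi\rangle'$.

Expanding the square in two replicas and using (5) shows that $\langle Y^j(\chi-\bar\chi)\rangle'\to0$ in $L^2$ for the powers $j=0,1$. Since $\langle Y^2\rangle'$ is tight, $\langle\bar\chi\rangle'$ is bounded away from zero in probability. Hence
$$\langle Y\rangle-\langle Y\rangle'=\frac{\mathrm{Cov}'(Y,\bar\chi)}{\langle\bar\chi\rangle'}+o_{\mathbb P}(1).$$
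The covariance is nonnegative, because $\bar\chi$ increases with $Y$. The left side is bounded in $L^2$ and has vanishing mean. It follows that the covariance tends to zero in probability, and hence in $L^1$. On the other hand, Gaussian integration by parts and (5) give
$$\mathbb E\,\mathrm{Cov}'(Y,\bar\chi)=(2\pi)^{-1/2}\,\mathbb E\big\langle m-v^1\cdot v^2/N\big\rangle'+o(1).$$
Since $v^1\cdot v^2/N\le m+o(1)$, we conclude that $R\to m$ with $M-1$ patterns. Replacing $M$ by $M+1$ finishes the proof. ∎

## Appendix C: Details of the entropy calculation

Put $L=2\log\Lambda$, $k=N/\Lambda^2$ and
$$\mathcal E=N\Lambda^{p-2}=k\Lambda^p=\sqrt{2MkL}.$$
The hypotheses of Theorem 2 give $k\to\infty$ and $kL\ll\mathcal E\ll M$. They also give $\sqrt M+N^{p/2}\ll\mathcal E$, and $\alpha^{2-\eta}N\ll\mathcal E$ for small fixed $\eta$. By (1) and Lemma 1, we may replace $Z$ by $\mathcal Z$.

### 1. Lower bound

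Fix an integer $r$. For $0\le j<r$ put $q_j=jm/r$ and $k_j=\lceil km/(r\tau(q_j)^2)\rceil$, and let $n=\sum k_j\asymp k$. Form $n$ disjoint groups of $n'=\lfloor N/n\rfloor$ columns, and allot $k_j$ groups to step $j$.

Start from $\xi_0=0\in\mathbb R^M$. At step $j$, let $\hat e_j$ be the unit vector along $(\partial_tu(q_j,\xi_{j,\mu}))_\mu$. In each allotted group select the column $g_i$ that maximizes $\zeta_i=\hat e_j\cdot g_i$, and set $v_i=\sqrt{mN/(rk_j)}$.

Replace the $\hat e_j$-component of each selected column by a fresh standard Gaussian. This gives standard Gaussian vectors $\tilde g_i$, independent of each other and of the past. Set
$$\xi_{j+1}=\xi_j+\sqrt{m/(rk_j)}\,\sum\tilde g_i ,$$
the sum running over the columns selected at step $j$. The coordinates of $(\xi_j)$ are then independent Gaussian random walks.

The resulting vector $v$ has $|v|^2=mN$. Since $\log n'\sim L$,
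$$Gv/\sqrt N=\xi_r+\sum_jd_j\hat e_j,\qquad d_j=(1+o_{\mathbb P}(1))\sqrt{2mk_jL/r}.$$
The law of large numbers and the martingale property of $\partial_tu$ give
$$\sum_\mu\partial_tu(m,\xi_{r,\mu})\,\hat e_{j,\mu}=(1+o_{\mathbb P}(1))\sqrt{MD(q_j)}.$$
Expand $U$ around $\xi_r$. The zeroth-order term is $M\mathcal G(m)+O_{\mathbb P}(\sqrt M)$, and the remainder is $O_{\mathbb P}(kL)$ because $|\psi'|\le1$. Thus
$$U(v)-h\|v\|_p^p\ge M\mathcal G(m)+\mathcal E\,\frac mr\sum_j\Big(\frac{\sqrt{D(q_j)}}{\tau(q_j)}-h\tau(q_j)^{p-2}\Big)-o_{\mathbb P}(\mathcal E).$$
Each summand equals $(1-p)h\tau(q_j)^{p-2}$.

Condition on the selected indices and columns, and on the auxiliary Gaussians. The other columns then have density at most $\prod_i\Phi(\zeta_i)^{-n'}$ with respect to independent Gaussians. The variables $-n'\log\Phi(\zeta_i)$ are independent standard exponentials, so this bound is at most $e^{2n}$ whp. Also, the selected columns satisfy $\|G_S\|\le C\sqrt M$ whp.

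Lemma 3 therefore applies with $y=3n$, and its error terms are $o(\mathcal E)$. Letting $r\to\infty$ gives
$$\log\mathcal Z\ge M\mathcal G(m)+(\mathcal P-o_{\mathbb P}(1))\mathcal E.\tag{6}$$

### 2. Integrating out the small couplings

Write $X=v+b$, where $v$ contains the coordinates of modulus above $T=\alpha^{-1/10}$. The events $\|v\|_0>M/L$ and $||b|^2/N-s|>\alpha^{1/4}$ have $\mathsf P$-probability smaller than $e^{-CM}$ for every $C$. By (4), we may discard them.

Put $\tilde v=v\sqrt{sN}/|b|$, and define the centered process $\mathcal Y(v)=U(v)-\mathbb EU(v)$. Let $A$ be a deterministic set of remaining configurations in $\mathcal S$, and fix $h/2<h'<h$. We claim that whp
$$\log\mathsf P(A,\,GX\ge0)\le M\mathcal G(m)+\sup_{X\in A}\big[\mathcal Y(\tilde v)-h'\|\tilde v\|_p^p\big]+o(\mathcal E).\tag{7}$$

Split according to the support $S$ of $v$. Given $G_S$, a configuration satisfies the constraints with probability $e^{U(\tilde v)}$. Moreover,
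$$\mathbb EU(\tilde v)=M\mathcal G(|v|^2/|X|^2)\le M\mathcal G(m)+C\alpha\big||b|^2-sN\big|+C.$$
By Markov's inequality, whp every $S$ contributes at most $N^2\binom N{|S|}$ times its conditional mean. Note that
$$\binom Nn\le\Lambda^{2n}(1+\Lambda^{-2})^N\le e^k\Lambda^{2n}.\tag{8}$$

For $h'<h''<h$, it remains to bound
$$\mathsf E\Big[\Lambda^{2\|v\|_0}\,e^{h''\|v\|_p^p+C\alpha||b|^2-sN|}\Big].$$
This is at most the sum of two product expectations, one for each sign of $|b|^2-sN$. In each factor, $|X_i|\le T$ contributes at most $1+C\alpha^2$, and $|X_i|>T$ contributes at most $\alpha^2$. The total is at most $2e^{C\alpha^2N}=e^{o(\mathcal E)}$, which proves (7).

### 3. Compactness

For $K\ge1$ let $\mathcal K_K=\{v:|v|^2\le N,\ \|v\|_p^p\le K\mathcal E\}$. Keeping the $n$ largest coordinates of $v$ leaves a Euclidean error at most $\|v\|_pn^{1/2-1/p}$. Together with (8) and a volume bound, this shows that the logarithm of the covering number of $\mathcal K_K$ at radius $t\sqrt N$, $t\le1$, is at most
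$$H(t)=CK^{2/(2-p)}\,k\,t^{-2p/(2-p)}\big(L+\log(1/t)\big).$$

Each increment $\mathcal Y(v)-\mathcal Y(v')$ is a sum of $M$ independent centered terms of sub-exponential norm at most $C|v-v'|/\sqrt N$. The chaining bound for increments with Bernstein tails [20] gives, for $\rho\le1$,
$$\mathbb E\sup_{\substack{v,v'\in\mathcal K_K\\|v-v'|\le\rho\sqrt N}}|\mathcal Y(v)-\mathcal Y(v')|\le C\int_0^\rho\big(\sqrt{MH}+H\big)dt\le C\big(K^{\frac1{2-p}}\mathcal E\sqrt\rho+K^{\frac2{2-p}}kL\big).\tag{9}$$
Here we used $p<2/3$.

Our vectors satisfy $\|\tilde v\|_p^p\le(M/L)^{1-p/2}N^{p/2}$. For $K\mathcal E$ up to twice this value, (9) with $\rho=1$ gives $\mathbb E\sup_{\mathcal K_K}|\mathcal Y|\le CK^{1/(2-p)}\mathcal E$. Apply Markov's inequality on dyadic values of $K$. Except with probability $CK^{1/(2-p)-1}$, every $\tilde v\notin\mathcal K_K$ then has $\mathcal Y(\tilde v)\le\frac h2\|\tilde v\|_p^p$. Such vectors make the bracket in (7) negative, so we may restrict to a fixed $\mathcal K_K$.

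Fix $\epsilon$ with $1/\epsilon$ an integer. Round $\tilde v$ towards zero to a vector $w\in\epsilon\Lambda\mathbb Z^N$. Then $w\in\mathcal K_K$ and $|\tilde v-w|^2\le K\epsilon^{2-p}N$. By (9),
$$\mathcal Y(\tilde v)-h'\|\tilde v\|_p^p\le\mathcal Y(w)-h\|w\|_p^p+\big((h-h')K+o_\epsilon(1)\big)\mathcal E .$$
Here $o_\epsilon(1)$ is uniform in $\tilde v$ and vanishes in probability as $N\to\infty$ and then $\epsilon\to0$. Also $m'=|w|^2/N=m+o_\epsilon(1)$.

### 4. The sharp constant

Let $r=\epsilon^{-2}$ and $t_j=1/\epsilon-(j-1)\epsilon$. Write $w=w_1+\dots+w_r$, where $w_1$ contains the coordinates of modulus at least $t_1\Lambda$. For $j\ge2$, $w_j$ contains those of modulus $t_j\Lambda$. Put $q_j=|w_1+\dots+w_j|^2/N$.

Revealing $Gw_1,Gw_2,\dots$ in order gives a martingale decomposition $\mathcal Y(w)=\sum_j\mathcal Y_j$. The increment $\mathcal Y_j$ depends on $w$ only through $w_1,\dots,w_j$ and $m'$. It is a sum of $M$ independent sub-exponential terms, each of variance
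$$\sigma_j^2=\int_{q_{j-1}}^{q_j}D_{m'}(q)\,dq$$
by Itô's formula. Here $D_{m'}$ is defined like $D$, with $m'$ in place of $m$ and the same $s$.

Choose the increasing tilts
$$x_j=\frac{2L}{(2-p)h\,(t_j\Lambda)^p}.$$
They tend to zero, and $Mx_j^2\asymp kL$. By orthogonality of the increments, uniformly in $w$,
$$\log\mathbb E\exp\sum_{i\le j}x_i\mathcal Y_i\le\frac M2\sum_{i\le j}x_i^2\sigma_i^2+o(kL).$$

At most $3^{k/\epsilon^2}$ lattice vectors of norm at most $\sqrt N$ have a given support. The sum of $e^{-L\|w\|_0}$ over all such vectors is thus $e^{O(k)}$. The quantity $m'$ takes $O(k)$ values. A union bound shows that whp, for all $w$ and $j$,
$$\sum_{i\le j}\Big(x_i\mathcal Y_i-\frac M2x_i^2\sigma_i^2-L\|w_i\|_0\Big)\le o(kL).$$
Summation by parts against the decreasing weights $1/x_i$ gives
$$\mathcal Y(w)\le\frac M2\sum_jx_j\sigma_j^2+\Big(1-\frac p2\Big)h\|w\|_p^p+o(\mathcal E).\tag{10}$$

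Order the coordinates of $w$ by decreasing modulus, and give them consecutive intervals of lengths $w_i^2/N$. Let $t_w(q)=|w_i|/\Lambda$ on the interval of $w_i$. Then $\|w\|_p^p=\mathcal E\int t_w^{p-2}dq$. Extending $D$ by $D(m)$ beyond $m$, (10) becomes
$$\frac{\mathcal Y(w)-h\|w\|_p^p}{\mathcal E}\le\int_0^{m'}\phi(t_w(q),q)\,dq+o_\epsilon(1),\qquad \phi(t,q)=\frac{D(q)\,t^{-p}}{2(2-p)h}-\frac{ph}2\,t^{p-2}.$$
The top level $w_1$ causes an error $O(\epsilon^p)$. Replacing $D_{m'}$ by $D$ is allowed because $\int t_w^{-p}dq\le1+K$.

The function $\phi(\cdot,q)$ tends to $-\infty$ at $0$ and to $0$ at infinity. Its unique maximum is at $\tau(q)$, with value $(1-p)h\tau(q)^{p-2}$. Now let $\epsilon\to0$, $h'\to h$ and $K\to\infty$, in this order. Then (7) matches (6), which proves the entropy formula.

For the second assertion, fix $F$ and $\epsilon'>0$. By compactness there is $c>0$ such that, for all $t$ and $q$,
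$$\phi(t,q)\le\phi(\tau(q),q)-c\big(|F(t)-F(\tau(q))|-\epsilon'\big).$$
Since $T/\Lambda\to0$,
$$\frac1N\sum_iX_i^2F(|X_i|/\Lambda)=sF(0)+\int_0^{m'}F(t_w(q))\,dq+o_\epsilon(1).$$
Apply (7) to the set $A$ where the left side differs from the claimed limit by more than $2\epsilon'$. The resulting bound is below (6) by a positive multiple of $\mathcal E$. Hence $A$ has vanishing Gibbs probability. ∎

## Appendix D: Details of the replica symmetric calculation

Put $\epsilon=\sqrt{\hat q}$. From (3), the bound on $\psi$ and integration by parts,
$$\hat q(1-q)^2\le C\alpha,\qquad\mathbb E\,z\bar J(\epsilon z)=\epsilon(1-q),\qquad\hat Q[J^2]_y+hp\,[|J|^p]_y=1+y\bar J(y).$$
Averaging the last identity gives $\hat Q\le1+\hat q(1-q)$.

**First, $\hat q\to0$.** Otherwise, along a subsequence, $q\to1$, $\hat Q\le C\epsilon$ and $\hat Q(1-q)\to0$. Recall that $\bar J'$ is the single-site variance, with mean $1-q$, and that $z\bar J(\epsilon z)\ge0$. So $\bar J$, $\bar J'$ and $\hat Q\bar J'$, evaluated at $\epsilon z$, all vanish in probability. The last identity above then gives $\hat Q\bar J^2\ge\frac12+\epsilon z\bar J$ with probability tending to one. This forces $|\bar J|\ge|z|/C$, a contradiction.

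**Proof of (a).** Pass to a subsequence with $\hat Q\to Q_*\ge0$. Let $s_*$ be the variance of the density proportional to $f(J)e^{-Q_*J^2/2}$. Put $T=\epsilon^{-1-p/2}$.

Since $\mathbb E[J^2]=1$, the region where $|J|>T$ or $|z|>\log(1/\epsilon)$ contributes $o(\epsilon)$ to $\mathbb E\,z\bar J(\epsilon z)$. On the complement, $|\epsilon zJ|\le h|J|^p/2$. By dominated convergence, the mean of $J$ conditioned on $|J|\le T$ is therefore $\epsilon z(s_*+o(1))$, uniformly in these $z$. Hence $1-q\to s_*$.

If $Q_*>0$, dominated convergence gives $q\to0$ and a bounded $\mathbb E\bar J'^2$. Thus $\gamma_1\gamma_2\to0$. Also $1=s_*<s$, so $h<h_0$.

If $Q_*=0$, then $s=s_*\le1$, so $h>h_0$. In this case $q\to m$ and $\hat q\sim\alpha D(m)$. The functions $z\mapsto\bar J(\epsilon z)$ tend to zero in probability, while their second moments tend to $m>0$. The Gaussian Sobolev space $H^1$ embeds compactly in $L^2$. So their Dirichlet energies $\hat q\,\mathbb E\bar J'^2$ must diverge, and $\gamma_1\gamma_2\to\infty$.

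**Proof of (b).** Symmetry of $f$, Jensen's inequality and $\log\cosh t\ge t^2/2-t^4/12$ give
$$\mathbb E\log\int f(J)\,e^{-\hat QJ^2/2+\epsilon zJ}dJ\ge\frac{(\hat q-\hat Q)s}2-C\alpha^2 .$$
The function $\mathcal G$ is concave, by (3) and the convexity of $\psi^2$. Therefore
$$\mathcal F_{RS}\ge\frac{m\hat Q}2+\alpha\big(\mathcal G(q)+\mathcal G'(q)(m-q)\big)-C\alpha^2\ge\frac{m\hat Q}2+\alpha\,\mathcal G(m)-C\alpha^2 .$$

It remains to show that $\hat Q/2\ge(1-o(1))(1-p)h(\tau(m)\Lambda)^{p-2}$. Suppose this fails by a fixed factor along a subsequence. Take $\beta<1$ close to $1$, and let $z\in[\sqrt{2\beta L},\sqrt{2\beta L}+1]$. At $J=t\Lambda$, the single-site exponent is
$$\Lambda^p\Big[(1+o(1))\sqrt{\beta D(m)}\;t-h|t|^p-\tfrac12\hat Q\Lambda^{2-p}t^2\Big].$$
It is at least $c\Lambda^p$ near $t=\tau(m)$, and nonpositive for small $|t|$. So $[J^2]_{\epsilon z}\ge c\Lambda^2$ on a set of $z$ of probability $\Lambda^{-2\beta+o(1)}$. This contradicts $\mathbb E[J^2]=1$, and proves the bound on $\mathcal F_{RS}$. The inequality $\mathcal P_{RS}>\mathcal P$ holds because $D$ is strictly increasing.

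Finally, suppose that the RS prediction were correct at loads $\alpha_j\to0$. Choosing $N_j\to\infty$ fast enough would contradict Theorem 2. ∎
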